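\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rk}{\operatorname{rk}}

\title{Optimal Perfect Secret Keys at Every Blocklength for\\ Complete Uniform and 3-Uniform Hypergraphical Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Chatterjee and Sethi gave a capacity achieving perfect secret key generation scheme of blocklength $t$ for the binary source on the complete $t$-uniform hypergraph $K_{m,t}$, and capacity achieving schemes for some $3$-uniform hypergraphs. We determine the exact length of the longest perfect secret key at every blocklength $n$, for every $K_{m,t}$ and for every hypergraph with hyperedges of size at most three. It is $\lfloor nC\rfloor$ bits, where $C$ is the secret key capacity, and non-interactive linear communication attains it. In particular, the least blocklength at which $K_{m,t}$ achieves capacity is the denominator of $C$, a divisor of $\gcd(t,m-1)$. For most $K_{m,t}$ the proof is probabilistic.

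For an arbitrary hypergraph with hyperedges of size at most $t$, where $t\ge3$, and capacity $a/b$ in lowest terms, we achieve capacity at blocklength $b\lceil\log_2(t-1)\rceil$. We also show that the key length is exactly $\lfloor nC\rfloor$ for all $n$ above a polynomial threshold. For sources with integer capacity, the blocklength $\lceil\log_2(t-1)\rceil$ is optimal in the worst case, even among nonlinear interactive schemes.
\end{abstract}

\section{Introduction}\label{sec:intro}

In multiparty secret key generation, $m$ parties observe correlated data and talk over a public channel. Their aim is a common random string about which the transcript reveals almost nothing. The two-party problem goes back to \cite{Maurer93,AC93}. Csisz\'ar and Narayan \cite{CN04} found the best key rate $C$, the \emph{secret key capacity}, for any number of parties, and Chan and Zheng \cite{CZ10} expressed it as a minimum over partitions.

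A key is \emph{perfect} if it is recovered without error, is exactly uniform, and is exactly independent of the transcript. We study perfect keys for \emph{hypergraphical sources}, in which the members of each hyperedge of a hypergraph share $n$ random bits. The length $L_n$ of the longest perfect key is at most $\lfloor nC\rfloor$. For graphs, the spanning tree packing scheme of Nitinawarat and Narayan \cite{NN10} meets this bound at every blocklength $n$. We ask when the same is true for hypergraphs.

The answer is known if bits are replaced by symbols of a large field. Chan \cite{Chan11a,Chan11b} showed that linear schemes achieve capacity perfectly for finite linear sources, and bounded the blocklength needed. Work on cooperative data exchange \cite{CW14,MPEGR16,CH16} gives optimal one-shot schemes over fields whose size grows linearly with $m$. The resulting floor formula appears as \cite[Theorem~2]{CKVZ19}.\footnote{The statement there carries no condition on the field, but the data exchange schemes behind it use a large one. Proposition~\ref{prop:sharp} below shows that the formula can fail over $\F_2$.} To use these schemes on a binary source, one groups about $\log m$ bits into a symbol. If $C=a/b$ in lowest terms, this achieves capacity at a blocklength of about $b\log m$. It does not determine $L_n$ for general $n$.

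Mukherjee, Chatterjee and Sethi \cite{MCS26} worked directly with bits. By packing star hypergraphs, with a scheme related to that of \cite{HTKZPW}, they achieved the capacity of the complete $t$-uniform hypergraph $K_{m,t}$ at blocklength $t$. They also gave a scheme for $3$-uniform hypergraphs based on Hamiltonian packings, and proved that it achieves capacity for three families.

We make two contributions. The first is that $L_n=\lfloor nC\rfloor$ for $K_{m,t}$, for all $m$, $t$ and $n$ (Theorem~\ref{thm:complete}). Hence the least capacity achieving blocklength is exactly $b$, compared with the earlier $t$ and roughly $b\log m$. Here $b$ divides $\gcd(t,m-1)$, so one bit per hyperedge is often enough. Unlike the scheme of \cite{MCS26}, ours has no closed form: for most parameters we prove its existence by a random choice.

The second contribution concerns an arbitrary hypergraph with hyperedges of size at most $t$ (Theorem~\ref{thm:general}). If $t\le3$, then $L_n=\lfloor nC\rfloor$ for every $n$, and an optimal scheme can be computed in polynomial time. This covers all $3$-uniform hypergraphs. For $t\ge4$, capacity is achieved at blocklength $b\lceil\log(t-1)\rceil$, so the logarithmic factor depends on the hyperedge size and not on the number of parties. Moreover, $L_n=\lfloor nC\rfloor$ for every $n$ above an explicit polynomial threshold, with no divisibility condition on $n$. Some lower bound on $n$ is needed for each $t\ge4$ (Proposition~\ref{prop:sharp}).

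Section~\ref{sec:prelim} describes the model and the linear algebra behind our schemes. Section~\ref{sec:complete} treats complete uniform hypergraphs, and Section~\ref{sec:general} treats arbitrary ones. Section~\ref{sec:conc} lists open questions. Several technical proofs are deferred to the Appendices.

\section{Technical preliminaries}\label{sec:prelim}

\subsection{Hypergraphical source model}

We use the model of \cite{MCS26}. Let $\cH=(\cM,\cE)$, where $\cM=\{1,\dots,m\}$, $m\ge2$, and $\cE$ is a multiset of nonempty subsets of $\cM$. At blocklength $n$, let $\cE^{(n)}$ consist of $n$ copies $e(1),\dots,e(n)$ of each hyperedge $e$, and put $N=n|\cE|$. The source is a uniform vector $\xi\in\F_2^N$ indexed by $\cE^{(n)}$. Party $i$ sees the coordinates whose hyperedge contains $i$. Logarithms are to base $2$, and all fields have characteristic two.

The parties broadcast messages in turn, each a function of the sender's observation and the earlier messages. Let $F$ denote the transcript.

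\begin{definition}
A \emph{perfect secret key} is a random variable $K$ that is uniform on a finite set $\cK$, is independent of $F$, and can be computed by every party from its observation and $F$. We write $L_n$ for the largest possible value of $\log|\cK|$ at blocklength $n$.
\end{definition}

By \cite{CN04,CZ10}, the secret key capacity of the source is
\begin{equation}\label{eq:cap}
C=\min_{P}\frac1{|P|-1}\sum_{e\in\cE}\bigl(|P(e)|-1\bigr),
\end{equation}
where $P$ ranges over the partitions of $\cM$ with at least two parts, and $P(e)$ is the set of parts that meet $e$. Repeating a scheme on independent blocks shows that $L_n\le nC$. Also, $K$ is a uniformly distributed function of $\xi$, so $|\cK|$ divides $2^N$. Therefore
\begin{equation}\label{eq:converse}
L_n\le\lfloor nC\rfloor .
\end{equation}

A communication is \emph{linear} if $F=M\xi$, where each row of $M$ is supported on the coordinates seen by the party that sends it. It achieves \emph{omniscience} if every party can recover $\xi$. Equivalently, for each $i$, the columns of $M$ indexed by the coordinates that $i$ does not see are linearly independent. These two notions make sense over any field. All schemes constructed below are linear, and hence non-interactive.

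\subsection{Rigid labellings}

We shall design the kernel of $M$ rather than $M$ itself.

\begin{definition}
An \emph{$(n,k)$-labelling} over a field $\F$ is an $N\times k$ matrix $G$ with rows $g_e$, $e\in\cE^{(n)}$. It is \emph{rigid} if the only column vectors $x_1,\dots,x_m\in\F^k$ satisfying
\begin{equation}\label{eq:rigid}
g_ex_i=g_ex_j\qquad\text{for all }e\in\cE^{(n)}\text{ and all }i,j\in e
\end{equation}
are those with $x_1=\dots=x_m$.
\end{definition}

For example, $k$ disjoint spanning trees in a graph give a rigid labelling: label the $c$th tree with the $c$th unit vector and all other edges with zero.

\begin{lemma}\label{lem:equiv}
Let $1\le k\le N$. A rigid $(n,k)$-labelling over $\F$ exists if and only if some linear communication over $\F$ with at most $N-k$ rows achieves omniscience. Each can be computed from the other by Gaussian elimination. If $\F=\F_2$, either one yields a perfect secret key of $k$ bits.
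\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

\begin{lemma}\label{lem:combine}
Rigid $(n,k)$- and $(n',k')$-labellings over $\F_2$ give a rigid $(n+n',k+k')$-labelling over $\F_2$. A rigid $(n,k)$-labelling over $\F_{2^s}$ gives a rigid $(ns,ks)$-labelling over $\F_2$.
\end{lemma}
\begin{IEEEproof}
For the first claim, take the block diagonal matrix. For the second, fix a basis of $\F_{2^s}$ over $\F_2$. Each map $x\mapsto g_ex$ becomes an $s\times ks$ binary matrix, whose rows label $s$ copies of $e$. The system \eqref{eq:rigid} is unchanged.
\end{IEEEproof}

It is convenient to factor out the constant solutions of \eqref{eq:rigid}. Let $U=\F^{\cM}/\langle\mathbf 1\rangle$ and $Q_e=\F^{e}/\langle\mathbf 1\rangle$, and let $\pi_e:U\to Q_e$ be the restriction map. Thus $\dim U=m-1$ and $\dim Q_e=|e|-1$. The $c$th coordinates of $x_1,\dots,x_m$ define an element $u_c\in U$. Hence $G$ is rigid exactly when the map
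\begin{equation}\label{eq:AG}
A_G:U^k\to\bigoplus_{e\in\cE^{(n)}}Q_e,\qquad
(u_1,\dots,u_k)\mapsto\Bigl(\pi_e\bigl(\textstyle\sum_{c}g_{e,c}u_c\bigr)\Bigr)_{e}
\end{equation}
is injective.

\subsection{Labellings over small fields}

The matrix of $A_G$ is known in list decoding as the reduced intersection matrix. We use the following result of Alrabiah, Guruswami and Li \cite[Theorem~2.11]{AGL24}, which is implicit in \cite{BGM23}. Its hypothesis is stated there as $k$-weak partition connectivity of $(\cM,\cE^{(n)})$. By \eqref{eq:cap}, this means precisely that $k\le nC$.

\begin{lemma}[\cite{AGL24,BGM23}]\label{lem:generic}
Let $1\le k\le nC$ be an integer, and let $g_e=(1,z_e,\dots,z_e^{k-1})$ for distinct indeterminates $z_e$, $e\in\cE^{(n)}$. Then $A_G$ is injective over the field of rational functions in the $z_e$ with coefficients in $\F_2$.
\end{lemma}

The next lemma is a version of the classical fact that a nonzero form of degree at most $q$ cannot vanish at every point over $\F_q$.

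\begin{lemma}\label{lem:forms}
Let $f$ be a nonzero polynomial over $\F_q$ whose variables are divided into blocks. Suppose that $f$ is homogeneous of degree at most $q$ in each block. Then $f$ is nonzero at some point with coordinates in $\F_q$. Given a point over an extension field at which $f$ is nonzero, such a point can be found with a number of evaluations of $f$ that is polynomial in the degree and the number of variables.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:prelim}.
\end{IEEEproof}

The advantage of labellings is that the decoding conditions of all $m$ parties become a single determinant, and each label has low degree in it.

\begin{proposition}\label{prop:small}
Let $1\le k\le nC$ be an integer.
\begin{enumerate}
\item[(a)] If all hyperedges have size at most $t$, and $q=2^s\ge t-1$ with $s\ge1$, then there is a rigid $(n,k)$-labelling over $\F_q$. It can be computed deterministically in time polynomial in $m$, $N$ and $s$.
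\item[(b)] If all hyperedges have size at least $m-2$, then there is a rigid $(n,k)$-labelling over $\F_2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Treat the entries of $G$ as indeterminates. By Lemma~\ref{lem:generic}, some minor $f$ of $A_G$ of order $k(m-1)$ is a nonzero polynomial. The label $g_e$ occurs in only $|e|-1$ rows of $A_G$, and each of those rows is linear in $g_e$. So $f$ is homogeneous in $g_e$ of degree at most $t-1\le q$. Lemma~\ref{lem:forms} now gives a rigid labelling over $\F_q$.

For the algorithm, take the smallest extension of $\F_q$ with at least $2m$ elements. These fields can be constructed in deterministic polynomial time \cite{Shoup90}. Over such an extension, a shortest linear communication for omniscience can be computed in deterministic polynomial time \cite{CW14,MPEGR16}. By what we just proved and Lemma~\ref{lem:equiv}, it has at most $N-k$ rows, so it yields a rigid $(n,k)$-labelling over the extension. Choose a maximal minor that is nonzero at this labelling, and apply the second part of Lemma~\ref{lem:forms}.

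(b) By (a) and Lemma~\ref{lem:equiv}, some matrix $M$ with at most $N-k$ rows achieves omniscience over a large field. Keep the sender of each row, and replace every entry that is allowed to be nonzero by an indeterminate. For each party $i$, the columns that $i$ does not see have a maximal minor $f_i$ that is a nonzero polynomial over $\F_2$. (Put $f_i=1$ if there are no such columns.) The product $f_1\cdots f_m$ is homogeneous of degree $m-|e|\le2$ in the entries of column $e$. Lemma~\ref{lem:forms} gives a binary matrix achieving omniscience, and Lemma~\ref{lem:equiv} gives the labelling.
\end{IEEEproof}

\section{Optimal perfect secret keys for complete $t$-uniform hypergraphs}\label{sec:complete}

In this section $\cH=K_{m,t}$, whose hyperedges are all $t$-subsets of $\cM$, and the field is $\F_2$. The minimum in \eqref{eq:cap} is attained by the partition into singletons \cite{MKS16}, so
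\begin{equation}\label{eq:capK}
C=\frac{t-1}{m-1}\binom mt=\frac mt\binom{m-2}{t-2}.
\end{equation}
Put $k=\lfloor nC\rfloor$. Proposition~\ref{prop:small} covers $t\le3$ and $t\ge m-2$, so our lemmas concern the range $4\le t\le m-3$.

We shall choose the labels at random. As is common for random linear codes (see, e.g., \cite{MRRSW20}), we group the possible kernel vectors of $A_G$ by the subspace that their entries span. For a subspace $D\subseteq U$, define
\[
\sigma(D)=n\sum_{e\in\cE}\dim\pi_eD-k\dim D .
\]
In particular, $\Delta:=\sigma(U)=N(t-1)-k(m-1)=(m-1)(nC-k)$ is a nonnegative integer. Fix one copy $e_0\in\cE^{(n)}$, and put
\[
S=\sum_{0\ne D\ne U}2^{-\sigma(D)},\qquad
S'=\sum_{0\ne D\ne U}2^{-\sigma(D)+\dim\pi_{e_0}D}.
\]
A plain union bound does not suffice when $\Delta=0$, which is exactly the case in which capacity is to be achieved. We handle that case by choosing the label of $e_0$ last.

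\begin{lemma}\label{lem:criterion}
Let $T=2^{t-1}$. A rigid $(n,k)$-labelling over $\F_2$ exists if
\begin{enumerate}
\item[(a)] $2^{-\Delta}+S<1$, or
\item[(b)] $\Delta=0$ and $S'<(T-1)/(T+1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $u\in U^k$, let $D(u)$ be the span of $u_1,\dots,u_k$. At most $2^{k\dim D}$ vectors $u$ have $D(u)=D$. If $g_e$ is uniform in $\F_2^k$, then $\sum_cg_{e,c}u_c$ is uniform in $D(u)$. So the $e$-component of $A_Gu$ vanishes with probability $2^{-\dim\pi_eD(u)}$. With independent uniform labels, the expected number of nonzero vectors in $\ker A_G$ is therefore at most $2^{-\Delta}+S$. This proves (a).

For (b), choose all labels except $g_{e_0}$ independently and uniformly. Let $W\subseteq U^k$ be the subspace on which all components of $A_G$ other than the $e_0$-component vanish. It is defined by $(N-1)(t-1)=\dim U^k-(t-1)$ equations, so $|W|$ is a multiple of $T$. Let $Y$ be the number of nonzero $u\in W$ with $D(u)\ne U$. The same count as before gives
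\[
\mathbb E\,Y\le S',\qquad \mathbb E\,|W|\le1+S'+T .
\]
The nonnegative integer $Y+|W|/T-1$ thus has expectation at most $S'+(1+S')/T$, which is less than $1$ by hypothesis. Fix labels for which it is zero. Then $W$ has exactly $T-1$ nonzero vectors, and each of them has $D(u)=U$. For a uniform $g_{e_0}$, each lies in $\ker A_G$ with probability $1/T$. Hence some choice of $g_{e_0}$ makes $A_G$ injective.
\end{IEEEproof}

To estimate the two sums, let
\begin{equation}\label{eq:R}
R=n\binom{m-1}{t-1}-nC=\frac n{m-1}\binom{m-1}t,\qquad
\rho=\lceil R\rceil=n\binom{m-1}{t-1}-k .
\end{equation}
Thus $\rho$ is the number of bits that a party sees in excess of the key length.

\begin{lemma}\label{lem:sums}
Let $4\le t\le m-3$, and put $\epsilon=2^{m+1-(t-1)R}+2^{3+(m-1)^2/4-(t+1)R}$. Then
\[
S\le\exp\bigl(m2^{-\rho}\bigr)-1+\epsilon,\qquad
S'\le\exp\bigl((m+t)2^{-\rho}\bigr)-1+2^{t-1}\epsilon .
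\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:complete}.
\end{IEEEproof}

Three small cases escape these estimates and need direct constructions.

\begin{lemma}\label{lem:three}
At blocklength $1$, the sources on $K_{7,4}$, $K_{8,5}$ and $K_{10,7}$ have linear schemes giving perfect secret keys of $\lfloor C\rfloor=17$, $32$ and $80$ bits, respectively.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:complete}.
\end{IEEEproof}

\begin{theorem}\label{thm:complete}
For all $2\le t\le m$ and all $n\ge1$, the source on $K_{m,t}$ satisfies
\[
L_n=\left\lfloor n\,\frac{t-1}{m-1}\binom mt\right\rfloor ,
\]
and this length is attained by linear communication over $\F_2$.
\end{theorem}
\begin{IEEEproof}
The upper bound is \eqref{eq:converse}. By Lemma~\ref{lem:equiv} and Proposition~\ref{prop:small}, we may assume that $4\le t\le m-3$. Suppose first that
\begin{equation}\label{eq:good}
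m+t\le0.4\cdot2^{\rho},\qquad (t-1)(R-1)\ge m+4,\qquad (t+1)(R-1)\ge\frac{(m-1)^2}4+4 .
\end{equation}
Then Lemma~\ref{lem:sums} gives $S\le S'\le\exp(0.4)-1+\frac18+\frac18<\frac34$. If $\Delta=0$, Lemma~\ref{lem:criterion}(b) applies, because $(T-1)/(T+1)\ge7/9$. If $\Delta>0$, then $nC-k\ge1/t$ by \eqref{eq:capK}, so $\Delta\ge(m-1)/t>1$. Hence $\Delta\ge2$, and Lemma~\ref{lem:criterion}(a) applies.

We verify \eqref{eq:good} in the first three cases below. Each displayed inequality holds at the smallest value of its parameter, and its margin increases from there.

\textbf{Case I:} $t\le m-4$. Here $m\ge8$ and $\binom{m-1}t\ge\binom{m-1}3$. So $R\ge(m-2)(m-3)/6\ge m-3$ and $R-1\ge m(m-5)/6$. Since $t\ge4$, \eqref{eq:good} follows from
\[
2m-4\le0.4\cdot2^{m-3},\qquad \frac{m(m-5)}2\ge m+4,\qquad \frac{5m(m-5)}6\ge\frac{(m-1)^2}4+4 .
\]

\textbf{Case II:} $t=m-3$ and $n\ge2$. Here $m\ge7$ and $R=n(m-2)/2\ge m-2$. Now \eqref{eq:good} follows from
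\[
2m-3\le0.4\cdot2^{m-2},\qquad (m-4)(m-3)\ge m+4,\qquad (m-2)(m-3)\ge\frac{(m-1)^2}4+4 .
\]

\textbf{Case III:} $t=m-3$, $n=1$ and $m\ge13$. Here $R=(m-2)/2$, so $\rho\ge6$ and $m+t\le4\rho+1$. Now \eqref{eq:good} follows from
\[
4\rho+1\le0.4\cdot2^{\rho},\qquad \frac{(m-4)^2}2\ge m+4,\qquad \frac{(m-2)(m-4)}2\ge\frac{(m-1)^2}4+4 .
\]

\textbf{Case IV:} $t=m-3$, $n=1$ and $7\le m\le12$. Lemma~\ref{lem:three} covers $m\in\{7,8,10\}$. For the other three values, Lemma~\ref{lem:sums} gives the following bounds.
\[
\begin{array}{c|c|c|c|c|l}
(m,t)&C&R&\rho&\Delta&\text{bound}\\\hline
(9,6)&52.5&3.5&4&4&S<\exp(9/16)-1+0.03<0.79\\
(11,8)&115.5&4.5&5&5&S<\exp(11/32)-1+0.001<0.42\\
(12,9)&160&5&5&0&S'<\exp(21/32)-1+0.003<0.94
\end{array}
\]
Lemma~\ref{lem:criterion}(a) applies to the first two rows. Lemma~\ref{lem:criterion}(b), whose threshold is then $255/257$, applies to the third.
\end{IEEEproof}

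\begin{corollary}\label{cor:block}
Let $b$ be the denominator of the capacity of $K_{m,t}$ in lowest terms. A perfect secret key achieves capacity at blocklength $n$ if and only if $b$ divides $n$. Moreover, $b$ divides $\gcd(t,m-1)$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:complete}. By \eqref{eq:capK}, both $tC$ and $(m-1)C$ are integers.
\end{IEEEproof}

For instance, if $m-1$ is prime, then blocklength $1$ achieves capacity for every $2\le t\le m-2$.

\section{Secret key generation for arbitrary hypergraphs}\label{sec:general}

Extension fields only produce labellings whose parameters $n$ and $k$ have a common factor. To reach $k=\lfloor nC\rfloor$ for general $n$, we must also use the leftover samples without loss. The next lemma shows that this is possible once they are coded jointly with enough copies of a known labelling. It does not assume that a rigid $(n_0,k_0)$-labelling exists.

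\begin{lemma}\label{lem:absorb}
Suppose that $\cH$ has a rigid $(n_1,k_1)$-labelling over $\F_2$. Let $n_0,k_0$ be positive integers with $k_0/n_0\le k_1/n_1$. Then, for some $0\le j\le k_0(m-1)^2$, it has a rigid $(n_0+jn_1,\,k_0+jk_1)$-labelling over $\F_2$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

\begin{theorem}\label{thm:general}
Let $\cH$ have hyperedges of size at most $t$ and capacity $C=a/b>0$ in lowest terms. Put $\ell=\max\{1,\lceil\log(t-1)\rceil\}$. Then $L_n=\lfloor nC\rfloor$, and this length is attained by linear communication over $\F_2$, in each of the following cases:
\begin{enumerate}
\item[(i)] $t\le3$ and $n\ge1$;
\item[(ii)] $n=bs$ for an integer $s\ge\ell$;
\item[(iii)] $n\ge ab\ell(m-1)^2$.
\end{enumerate}
In cases (i) and (ii), the scheme can be computed deterministically in time polynomial in $m$ and $n|\cE|$.
\end{theorem}
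\begin{IEEEproof}
By \eqref{eq:converse} and Lemma~\ref{lem:equiv}, it suffices to find a rigid $(n,\lfloor nC\rfloor)$-labelling over $\F_2$ when $\lfloor nC\rfloor\ge1$. Case (i) is Proposition~\ref{prop:small}(a) with $q=2$. In case (ii), the same proposition gives a rigid $(b,a)$-labelling over $\F_{2^s}$, and Lemma~\ref{lem:combine} turns it into a rigid $(bs,as)$-labelling over $\F_2$.

In case (iii), write $n=bs+n_0$ with $0\le n_0<b$, and put $k_0=\lfloor n_0C\rfloor$. Then $s\ge a\ell(m-1)^2$, $k_0\le a-1$ and $\lfloor nC\rfloor=as+k_0$. If $k_0=0$, use (ii) and give the extra copies the label zero. Otherwise, apply Lemma~\ref{lem:absorb} to the $(b\ell,a\ell)$-labelling from (ii). This gives a rigid $(n_0+jb\ell,\,k_0+ja\ell)$-labelling with $j\le(a-1)(m-1)^2$. The integer $s'=s-j\ell$ is at least $\ell$, so (ii) also gives a rigid $(bs',as')$-labelling. Combining the two by Lemma~\ref{lem:combine} gives a rigid $(n,as+k_0)$-labelling.
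\end{IEEEproof}

By \eqref{eq:cap}, $b\le m-1$ and $a\le(t-1)|\cE|$, so the threshold in (iii) is polynomial in the size of $\cH$. Case (i) shows that every $3$-uniform hypergraph achieves capacity at blocklength $b$, and no shorter blocklength can do so. For comparison, consider a Steiner triple system on $m\ge7$ points. Its capacity is positive, but the projections of its stars are perfect matchings, so the Hamiltonian packing scheme of \cite{MCS26} gives no key.

Finally, we show that (i) does not extend to $t=4$, and that $\ell$ cannot be lowered in (ii). Sources of the shape used here appear in \cite{CH16}. The count that ends the proof is the classical bound on mutually orthogonal Latin squares.

\begin{proposition}\label{prop:sharp}
For every $t\ge4$ there is a $t$-uniform hypergraph with $C=2$ such that $L_n=2n$ if and only if $n\ge\lceil\log(t-1)\rceil$.
\end{proposition}
\begin{IEEEproof}
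See Appendix~\ref{app:general}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

The formula $L_n=\lfloor nC\rfloor$, which tree packing gives for graphs, holds at every blocklength for complete uniform hypergraphs and for hypergraphs with hyperedges of size at most three. For every other hypergraph it holds at all sufficiently large blocklengths, although it can fail at small ones.

Two questions remain. The first is whether the threshold in Theorem~\ref{thm:general}(iii) can be replaced by a function of $t$ alone. For integer capacities, Theorem~\ref{thm:general}(ii) and Proposition~\ref{prop:sharp} show that the best such function is $\lceil\log(t-1)\rceil$ when $t\ge4$. We have not settled the question for other capacities. The second is whether $K_{m,t}$ has a scheme at the optimal blocklength with a closed form as simple as that of \cite{MCS26}.

\appendices

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

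\begin{IEEEproof}[Proof of Lemma~\ref{lem:equiv}]
For a labelling $G$, let $G_i$ consist of the rows whose hyperedge contains $i$.

Suppose that $G$ is rigid. Each $G_i$ has rank $k$. Otherwise a nonzero $x_i\in\ker G_i$, together with $x_j=0$ for $j\ne i$, would be a nonconstant solution of \eqref{eq:rigid}. Let party $i$ send the syndrome of its observation with respect to the column space of $G_i$, and let $M$ be the matrix of the whole communication. A vector $\xi$ lies in $\ker M$ exactly when there are $x_1,\dots,x_m$ such that $\xi_e=g_ex_i$ whenever $i\in e$. Such vectors $x_i$ satisfy \eqref{eq:rigid}, so they are all equal. Hence $\ker M$ is the column space of $G$, which has dimension $k$. After deleting redundant rows, $M$ has $N-k$ rows. Since $G_i$ has rank $k$, no nonzero vector of $\ker M$ vanishes on the coordinates seen by $i$. So $M$ achieves omniscience.

If $\F=\F_2$, let $\Lambda$ be a left inverse of $G$ and put $K=\Lambda\xi$. Every party can compute $K$. Given $F$, the vector $\xi$ is uniform on a coset of the column space of $G$, and $\Lambda$ maps this coset bijectively onto $\F_2^k$. Thus $K$ is a perfect secret key of $k$ bits.

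Conversely, suppose that $M$ has at most $N-k$ rows and achieves omniscience. While $\dim\ker M>k$, let party $1$ publish one more of its coordinates that does not vanish identically on $\ker M$. Such a coordinate exists by omniscience. We may thus assume that $\ker M$ is the column space of an $N\times k$ matrix $G$ of rank $k$. By omniscience, each $G_i$ has rank $k$.

Let $x_1,\dots,x_m$ satisfy \eqref{eq:rigid}, and define $\xi_e=g_ex_i$ for any $i\in e$. A row of $M$ sent by $i$ takes the same value on $\xi$ as on $Gx_i$, namely zero. Hence $\xi=Gx$ for some $x\in\F^k$. Then $G_ix_i=G_ix$, so $x_i=x$ for every $i$, and $G$ is rigid.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:forms}]
Start from a point over an extension field at which $f$ is nonzero. We move the blocks into $\F_q$ one at a time, keeping $f$ nonzero. With the other blocks held at their current values, $f$ is a nonzero form of some degree $d\le q$ in the chosen block. If this form is nonzero at a unit vector, use that vector. Otherwise $d\ge1$ and no $d$th power of a variable occurs in the form, so its degree in each variable is at most $d-1$. Now replace the coordinates of the block one by one. At each step we have a nonzero univariate polynomial of degree at most $d-1$, and among any $d$ elements of $\F_q$ there is one at which it does not vanish.
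\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:complete}}\label{app:complete}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:sums}]
From \eqref{eq:R} and Pascal's rule,
\begin{equation}\label{eq:ids}
n\binom{m-2}{t-1}=tR,\qquad n\binom{m-2}t=(m-1-t)R,\qquad nC-n\binom{m-2}{t-2}=(t-1)R .
\end{equation}
The sequence $\phi(d)=dR-n\binom dt$ is concave. It equals $dR$ for $d\le t-1$, and $\phi(m-2)=(t-1)R$. Hence
\begin{equation}\label{eq:phi}
\phi(d)\ge(t-1)R\quad(t-1\le d\le m-2),\qquad \phi(d)\ge2R\quad(2\le d\le m-2).
\end{equation}

Let $D\subseteq U$ have dimension $d$, where $1\le d\le m-2$. Let $\tilde D\subseteq\F_2^{\cM}$ be its preimage, and let $v_1,\dots,v_m\in\F_2^{d+1}$ be the columns of a generator matrix of $\tilde D$. These vectors are nonzero because $\mathbf 1\in\tilde D$. For $J\subseteq\cM$, let $\rk J$ be the rank of $(v_i)_{i\in J}$, and call $|J|-\rk J$ the nullity of $J$. Then
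\[
\dim\pi_eD=\rk e-1 .
\]
Call $D$ \emph{elementary} if it is spanned by the classes of the unit vectors of a set $I$ of $d$ parties. In that case $\dim\pi_eD=|e\cap I|$, except that it equals $t-1$ when $e\subseteq I$. So
\begin{equation}\label{eq:elem}
\sigma(D)=d\rho-n\binom dt\ge\phi(d).
\end{equation}
We split the subspaces into three classes.

\textbf{Class 1:} $D$ is elementary and $d\le t-1$. Here $\sigma(D)=d\rho$. Summing over all nonempty sets $I$, this class contributes at most
\[
(1+2^{-\rho})^m-1\le\exp(m2^{-\rho})-1
\]
to $S$, and at most
\[
(1+2^{1-\rho})^t(1+2^{-\rho})^{m-t}-1\le\exp((m+t)2^{-\rho})-1
\]
to $S'$.

\textbf{Class 2:} $D$ is elementary with $d\ge t$, or $d=m-2$. There are fewer than $2^m+2^{m-1}<2^{m+1}$ such subspaces. We claim that $\sigma(D)\ge(t-1)R$. For elementary $D$, this follows from \eqref{eq:elem} and \eqref{eq:phi}. If $d=m-2$, the $v_i$ satisfy exactly one nontrivial linear relation, and its support $Z$ has at least two elements. Then $\dim\pi_eD$ is $t-2$ if $Z\subseteq e$, and $t-1$ otherwise. Since $N(t-1)=(m-1)nC$ and $k\le nC$, \eqref{eq:ids} gives
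\[
\sigma(D)\ge(m-1)nC-n\binom{m-2}{t-2}-(m-2)nC=(t-1)R .
\]

\textbf{Class 3:} $D$ is not elementary and $d\le m-3$. We claim that $\sigma(D)\ge(t+1)R$.

A \emph{flat} is a set $J$ that contains every $i$ for which $v_i$ lies in the span of $(v_j)_{j\in J}$. The nullity of $\cM$ is $m-d-1\ge2$. We first find a flat $\Gamma$ whose nullity lies strictly between $0$ and $m-d-1$. Let $Z$ be a smallest nonempty set with $\sum_{i\in Z}v_i=0$, and let $\Gamma$ be the smallest flat containing $Z$. Its nullity is positive.

Suppose that $|Z|=2$, so that the vectors indexed by $\Gamma$ are all equal. If $\Gamma$ had the same nullity as $\cM$, the linear relations among $v_1,\dots,v_m$ would be exactly the even subsets of $\Gamma$. Then $\tilde D$ would consist of the vectors that are constant on $\Gamma$, and $D$ would be elementary with $I=\cM\setminus\Gamma$. This is excluded.

Suppose instead that $|Z|\ge3$. For any $j\in\Gamma\setminus Z$, the vector $v_j$ would be the sum of the $v_i$ over some subset of $Z$, and also over the complementary subset. This would give a relation with at most $|Z|/2+1<|Z|$ terms, which is impossible. So $\Gamma=Z$, which has nullity $1$. In both cases $\Gamma$ is as required.

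Now choose a chain of flats $\emptyset=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_{d+1}=\cM$ that includes $\Gamma$ and has $\rk\Gamma_j=j$. The sets $\Gamma_j\setminus\Gamma_{j-1}$ partition $\cM$ into $d+1$ parts. By the nullity condition, some part inside $\Gamma$ and some part outside $\Gamma$ have size at least two. Vectors chosen from distinct parts are independent, so $\rk e$ is at least the number of parts that $e$ meets.

A part of size $p$ meets $h(p)=\binom mt-\binom{m-p}t$ hyperedges, and $h$ is concave. Hence moving an element into a largest part does not increase the sum of $h$ over the parts. That sum is therefore at least its value for the sizes $(m-d-1,2,1,\dots,1)$. Thus
\begin{align*}
\sum_{e\in\cE}\dim\pi_eD&\ge h(m-d-1)+h(2)+(d-1)h(1)-\binom mt\\
&=d\binom{m-1}{t-1}+\binom{m-2}{t-1}-\binom{d+1}t .
\end{align*}
Using $k\le nC$, \eqref{eq:ids} and \eqref{eq:phi}, we obtain
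\[
\sigma(D)\ge dR+tR-n\binom{d+1}t=(t-1)R+\phi(d+1)\ge(t+1)R ,
\]
as claimed.

It remains to count the subspaces. The number of subspaces of $U$ of dimension $d$ is at most $2^{d(m-1-d)}\prod_{i\ge1}(1-2^{-i})^{-1}$, and this product is less than $3.47$. Also, $\sum_y2^{-y^2}<2.13$ when $y$ runs over $\mathbb Z$ or over $\mathbb Z+\frac12$. Completing the square in $d$ shows that $U$ has fewer than $2^{3+(m-1)^2/4}$ subspaces. So Classes 2 and 3 together contribute at most $\epsilon$ to $S$. Since $\dim\pi_{e_0}D\le t-1$, they contribute at most $2^{t-1}\epsilon$ to $S'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:three}]
In all three cases $t=m-3$, so we index each bit by the triple of parties that do not see it. For $m=7,8,10$ we have $N=35,56,120$. By Lemma~\ref{lem:equiv}, it suffices to achieve omniscience with $18$, $24$ and $40$ bits of linear communication, respectively.

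By Baranyai's theorem \cite{Baranyai75}, the triples of an $m$-set can be partitioned into $\lceil\binom m3/\lfloor m/3\rfloor\rceil$ classes, each consisting of pairwise disjoint triples. This gives $18$ classes for $m=7$ and $40$ classes for $m=10$. Since $3$ does not divide $m$, each class leaves some party uncovered. That party sees all bits of the class and sends their sum. Every party lacks at most one bit of each class, so omniscience follows.

For $m=8$, identify the parties with the elements of $\F_8$, and let $\alpha^3=\alpha+1$. Assign each triple to the party $w$ equal to its sum. The seven triples assigned to $w$ are
\[
\{w+\alpha^j,\;w+\alpha^{j+1},\;w+\alpha^{j+3}\},\qquad j\in\mathbb Z/7\mathbb Z .
\]
None contains $w$, so $w$ sees the corresponding bits $\eta_j$. It sends the three bits of $\sum_j\eta_j\alpha^j\in\F_8$. The party $w+\alpha^i$ lacks $\eta_j$ exactly when $j\in\{i,i-1,i-3\}$. The coefficients of these three bits are $\alpha^{i-3}$ times $\alpha+1$, $\alpha^2$ and $1$, which are independent over $\F_2$. So this party recovers them. The total communication is $8\cdot3=24$ bits.
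\end{IEEEproof}

\section{Omitted proofs of Section~\ref{sec:general}}\label{app:general}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:absorb}]
Let $Q=\bigoplus_{e\in\cE}Q_e$. Regard each $\pi_e$ as a map $U\to Q$, and let $\cL$ be the span of these maps over $\F_2$. By \eqref{eq:AG}, the map $A_G:U^k\to Q^n$ is the $n\times k$ matrix whose $(r,c)$ entry is $\sum_{e\in\cE}g_{e(r),c}\,\pi_e$. Every $n\times k$ matrix over $\cL$ arises in this way. So a rigid $(n,k)$-labelling exists if and only if some $n\times k$ matrix over $\cL$ is injective on $U^k$.

Let $A$ be such a matrix of size $n_1\times k_1$. Choose a linear left inverse $B:Q^{n_1}\to U^{k_1}$, with entries $B_{cr}:Q\to U$. We first build an injective $n_0\times k_0$ matrix whose entries may involve the $B_{cr}$, by comparing multiplicities as in the proof of the Noether--Deuring theorem. We then eliminate the $B_{cr}$ by a linearization in the style of Higman \cite{Higman40}.

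\textbf{Step 1: an injective matrix of the right shape.} Extend the maps in $\cL$ and the $B_{cr}$ by zero to endomorphisms of $U\oplus Q$. Let $\cR$ be the algebra that they generate together with the projections $\varepsilon_U$ and $\varepsilon_Q$. Consider the finite right $\cR$-modules $X=\varepsilon_U\cR$ and $Y=\varepsilon_Q\cR$. The homomorphisms $X\to Y$ are the left multiplications by elements of $\varepsilon_Q\cR\varepsilon_U$. The homomorphisms $Y\to X$ are the left multiplications by elements of $\varepsilon_U\cR\varepsilon_Q$.

Since $BA$ is the identity, $X^{k_1}$ is isomorphic to a direct summand of $Y^{n_1}$. By the Krull--Schmidt theorem \cite[\S19]{Lam01}, a finite module is a direct sum of indecomposable modules, with uniquely determined multiplicities. So if an indecomposable module has multiplicity $\mu$ in $X$ and $\nu$ in $Y$, then $k_1\mu\le n_1\nu$. As $k_0/n_0\le k_1/n_1$, this implies $k_0\mu\le n_0\nu$. Hence $X^{k_0}$ is isomorphic to a direct summand of $Y^{n_0}$.

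It follows that there are an $n_0\times k_0$ matrix $\Phi$ over $\varepsilon_Q\cR\varepsilon_U$ and a $k_0\times n_0$ matrix $\Psi$ over $\varepsilon_U\cR\varepsilon_Q$ with $\Psi\Phi=\operatorname{diag}(\varepsilon_U,\dots,\varepsilon_U)$. In particular, $\Phi:U^{k_0}\to Q^{n_0}$ is injective.

\textbf{Step 2: the entries of $\Phi$.} Let $\cA\subseteq\operatorname{End}(U)$ be the unital algebra generated by the maps $B_{cr}\pi_e$. Apart from projections, a nonzero product of generators of $\cR$ alternates between elements of $\cL$ and entries of $B$. So every entry of $\Phi$ is a sum of maps $\lambda w$ with $\lambda\in\cL$ and $w\in\cA$.

The algebra $\cA$ has a basis $w_0,\dots,w_h$ in which $w_0$ is the identity and
\[
w_s=B_{c_sr_s}\,\pi_{e_s}\,w_{p_s}\quad\text{with }p_s<s\qquad(1\le s\le h).
\]
To see this, start with $w_0$ and keep appending products of this form that lie outside the current span. When the process stops, the span contains the identity and is closed under left multiplication by the generators, so it is $\cA$. Note that $h<\dim\operatorname{End}(U)=(m-1)^2$. We can now write $\Phi_{ri}=\sum_{s=0}^h\lambda_{ris}w_s$ with $\lambda_{ris}\in\cL$.

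\textbf{Step 3: linearization.} Introduce unknowns $u_i\in U$ and $y_{is}\in U^{k_1}$, for $1\le i\le k_0$ and $1\le s\le h$. Let $z_{i0}$ stand for $u_i$, and for $s\ge1$ let $z_{is}$ stand for the $c_s$th entry of $y_{is}$. Let $\iota_r:Q\to Q^{n_1}$ be the inclusion of the $r$th summand. Consider the system
\begin{align}
Ay_{is}+\iota_{r_s}\pi_{e_s}z_{ip_s}&=0 &&(1\le i\le k_0,\ 1\le s\le h),\label{eq:sys1}\\
\sum_{i=1}^{k_0}\sum_{s=0}^h\lambda_{ris}z_{is}&=0 &&(1\le r\le n_0).\label{eq:sys2}
\end{align}
Put $j=k_0h$. The system has $k_0+jk_1$ unknowns in $U$ and $n_0+jn_1$ equations with values in $Q$, and all its coefficients lie in $\cL$. It remains to show that its only solution is zero.

Applying $B$ to \eqref{eq:sys1} gives $y_{is}=B\iota_{r_s}\pi_{e_s}z_{ip_s}$. The $c_s$th entry of this identity is $z_{is}=B_{c_sr_s}\pi_{e_s}z_{ip_s}$. By induction on $s$, we get $z_{is}=w_su_i$. So \eqref{eq:sys2} says that $\Phi u=0$, whence $u=0$. Then all $z_{is}$ vanish, and therefore all $y_{is}$ vanish.
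\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
Take one central party, and one further party for each pair $\{i,j\}\subseteq\{1,\dots,t\}$. For $1\le i\le t$, let the hyperedge $e_i$ consist of the central party and the $t-1$ pairs that contain $i$. In any partition of the parties, the part containing the central party meets every hyperedge, and each other part meets at least two. So $C\ge2$ by \eqref{eq:cap}. Separating one pair from all other parties shows that $C=2$. By Theorem~\ref{thm:general}(ii), $L_n=2n$ whenever $2^n\ge t-1$.

Conversely, suppose that some scheme, possibly nonlinear and interactive, gives a perfect key $K$ of $2n$ bits. Put $q=2^n$, and write a source realization as $\omega=(\omega_1,\dots,\omega_t)$, where $\omega_i\in\{0,1\}^n$ belongs to $e_i$. Fix a transcript of positive probability, and let $\Omega$ be the set of realizations that produce it.

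By secrecy, $K$ takes all $q^2$ values on $\Omega$. By recoverability at party $\{i,j\}$, the restriction of $K$ to $\Omega$ is a function of $(\omega_i,\omega_j)$, which has only $q^2$ possible values. So all these values occur, and the function is a bijection. Thus $K$ determines every $\omega_i$ on $\Omega$. It follows that $|\Omega|=q^2$, and that in any two coordinates each pair of values occurs exactly once.

Fix $\omega\in\Omega$. For each $i$, exactly $q-1$ other elements of $\Omega$ agree with $\omega$ in coordinate $i$, and no other element agrees with it in two coordinates. Therefore $t(q-1)\le q^2-1$, that is, $2^n\ge t-1$.
\end{IEEEproof}

\end{document}
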